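# The Local Polynomial Estimator of a Conditional Distribution Function under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Key-words:** Conditional distribution function, Dini condition, Local polynomial estimation, Singular design, Universal consistency.

**Abstract**

We ask whether the local polynomial estimator of a conditional distribution function stays consistent when nothing is assumed about the law of the $d$ covariates. The kernel is compactly supported, and positive and Lipschitz near the origin. First, when $h\to0$ and $nh^d/\log n\to\infty$, the estimator is shown to be strongly consistent in measure for all continuous conditional laws. It converges at almost every point if the modulus of continuity $\omega$ in the covariate satisfies $\int_0^1\omega^2(t)\,dt/t<\infty$. Then, for $h\sim cn^{-\gamma}$, this condition is shown to be necessary when $d\ge2$, the degree is $p\ge1$ and $(d,p)\ne(2,1)$. If it fails, the estimator can be almost surely unbounded at almost every point. Finally, the local linear estimator in the plane turns out to be an exception. For the same bandwidths, a Lipschitz kernel and a fixed value of the response, its exact condition is $\int_0^1\omega^2(t)\,dt/(t\log(e/t))<\infty$.

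## 1. Introduction

Many statistical procedures start from a nonparametric estimate of the conditional distribution function (*cdf*)
$$F(y\mid x)=\mathbb P[Y\le y\mid X=x],\qquad x\in\mathbb R^d .$$
Ducharme and Ferrigno (2012) base their omnibus goodness-of-fit test on the local polynomial estimator $\hat F(y\mid x)$. They prefer it to the kernel estimator of Collomb (1980) because it adapts to the design, that is, to the law $\mu$ of $X$. They prove its almost sure consistency when $\mu$ has a smooth density bounded away from zero.

Collomb's estimator needs no such assumption. It converges at $\mu$-almost every $x$ for every $\mu$, even if $F(y\mid x)$ is merely measurable in $x$ (Devroye, 1981; Greblicki *et al.*, 1984; Stute, 1986). It is natural to ask whether this guarantee survives when local constants are replaced by local polynomials and, if not, what must be assumed to restore it.

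The distribution-free results known to us concern integrated errors of modified estimators. Stone (1977) trims the local linear weights, and Kohler (2002), the closest work to ours, bounds the coefficients of the fitted polynomial. Pointwise and uniform results require a positive density (Dony *et al.*, 2006), a regularly varying one (Gaïffas, 2005), or a smooth manifold carrying the design (Bickel and Li, 2007).

We show that the guarantee is lost as soon as there are two covariates, even when $F(y\mid x)$ is continuous. For polynomially decreasing bandwidths we find the exact amount of continuity that restores it. This is a square Dini condition, which depends neither on the dimension nor on the degree, with one exception: the local linear estimator in the plane, with a Lipschitz kernel, needs strictly less.

Section 2 defines the estimator and gives its consistency in measure. Section 3 shows that the square Dini condition suffices for convergence almost everywhere, and Section 4 gives the converse. Section 5 treats the exceptional case. Section 6 gives examples and lists what is left open, notably the converse for $d=1$. The proofs are gathered in Section 7.

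## 2. The estimator under an arbitrary design

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. On $\mathbb R^d$ we use the maximum norm, with closed balls $B(x,r)$. Let $\Pi$ be the space of polynomials of degree at most $p$, and $\mathcal P$ its dimension. For a bandwidth $h=h_n$ write $K_x(z)=K((z-x)/h)$. The estimator is $\hat F(y\mid x)=\hat P(x)$, where $\hat P$ minimizes
$$\sum_{i=1}^nK_x(X_i)\big(\mathbb I\{Y_i\le y\}-P(X_i)\big)^2,\qquad P\in\Pi .$$
If there are several minimizers we take the Moore–Penrose solution. By Lemma 7.3, this choice does not affect the results. Write $F_x=F(\cdot\mid x)$ and
$$\Delta_n(x)=\sup_y|\hat F(y\mid x)-F(y\mid x)| .$$

*Assumption K:* $K:\mathbb R^d\to[0,1]$ is Borel and vanishes outside $[-1,1]^d$. It is Lipschitz near the origin and $K(0)>0$.

*Assumption H:* *a)* $h\to0$ and $nh^d/\log n\to\infty$. *b)* $h\sim cn^{-\gamma}$ for some $c>0$ and $0<\gamma<1/d$.

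Part *a)* is the bandwidth condition in the consistency theorem of Ducharme and Ferrigno (2012), and it follows from *b)*. We make no assumption on $\mu$.

**Theorem 2.1:** *Suppose Assumptions K and H–a) hold and each $F_x$ is a continuous cdf. Then, for every $\mu$, $d$ and $p$,*
$$\int\min\{1,\Delta_n(x)\}\,d\mu(x)\xrightarrow{a.s.}0 .$$
*If $\mu$ has a density, then also $\Delta_n(x)\to0$ almost surely, for $\mu$-almost every $x$.*

In particular, once $\hat F$ is clipped to $[0,1]$, its Cramér–von Mises distance to a given model, integrated against $\mu$, is strongly consistent under any design.

## 3. Convergence at almost every point

For a singular design, the small set of points at which the estimator is poor may move as $n$ increases. The following assumption controls this.

*Assumption $F_\omega$:* $\|F_x-F_z\|_\infty\le\omega(|x-z|)$ for all $x,z$ in the support of $\mu$. Here $\omega$ is nondecreasing and $\omega(0+)=0$.

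**Theorem 3.1:** *Suppose Assumptions K, H–a) and $F_\omega$ hold, with*
$$\int_0^1\frac{\omega^2(t)}{t}\,dt<\infty. \tag{3.1}$$
*Then, for every $\mu$, $d$ and $p$, we have $\Delta_n(x)\to0$ almost surely, for $\mu$-almost every $x$.*

## 4. Necessity of the square Dini condition

**Theorem 4.1:** *Let $d\ge2$, $p\ge1$ and $(d,p)\ne(2,1)$. Suppose Assumptions K and H–b) hold, and that $\omega$ violates (3.1). Then there is a compactly supported law of $(X,Y)$, with smooth $F_x$ satisfying Assumption $F_\omega$, such that*
$$\limsup_{n\to\infty}|\hat F(0\mid x)|=\infty\quad\text{almost surely, for }\mu\text{-almost every }x. \tag{4.1}$$

In the example $1/4\le F(0\mid x)\le3/4$, so clipping to $[0,1]$ does not restore consistency. Nor is the failure due to empty windows, since the windows concerned contain polynomially many observations.

The mechanism is as follows. Most of the mass in a window sits in two close clusters, between which $F(0\mid\cdot)$ changes slightly. A bounded number of isolated observations force the fit to explain this change through one particular polynomial, which is very large on a small neighbouring cluster. When $n$ increases, these observations leave the window and new ones are drawn from regions too light to have been sampled before. The same small change then spoils the estimate on another cluster.

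## 5. The case of the local linear estimator in the plane

When $(d,p)=(2,1)$, this mechanism can operate only along a much sparser sequence of scales.

**Theorem 5.1:** *Let $d=2$ and $p=1$. Suppose Assumptions K and H–b) hold, and consider the condition*
$$\int_0^1\frac{\omega^2(t)}{t\log(e/t)}\,dt<\infty. \tag{5.1}$$

*a) Suppose that $K$ is Lipschitz on $\mathbb R^2$ and that Assumption $F_\omega$ and (5.1) hold. Then, for every $\mu$ and every $y$, $\hat F(y\mid x)\to F(y\mid x)$ almost surely, for $\mu$-almost every $x$.*

*b) If $\omega$ violates (5.1), the conclusion of Theorem 4.1 holds.*

Part *a)* covers the Epanechnikov, biweight and tricube kernels.

## 6. Examples and open cases

Take a Lipschitz kernel and a bandwidth satisfying *H–b)*. Say that $\omega$ is *sufficient* if Assumption $F_\omega$ guarantees, for every design and every $y$, almost sure convergence at almost every point.

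| Estimator | Exact condition | Example |
|---|---|---|
| $p=0$ (known) | none | no continuity is needed |
| $d=2$, $p=1$ | (5.1) | $(\log\log 1/t)^{-s}$ is sufficient iff $s>1/2$ |
| other $d\ge2$, $p\ge1$ | (3.1) | $(\log 1/t)^{-s}$ is sufficient iff $s>1/2$ |

Thus, with two covariates and $\omega(t)=(\log1/t)^{-1/2}$, the local linear estimator is always consistent while the local quadratic one may diverge almost everywhere.

For $d=1$ and $p\ge1$, condition (3.1) is sufficient, but we do not know whether any continuity is needed. We also do not know whether Theorem 5.1 *a)* holds uniformly in $y$, or for discontinuous kernels.

## 7. Technical details

The letters $C$ and $c$ denote positive constants whose values may vary, and $\mu_n$ is the empirical law of the $X_i$. Fix $\rho\in(0,1]$ such that $K$ is Lipschitz and at least $K(0)/2$ on $B(0,\rho)$.

We use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with shatter coefficient $S$, it states that
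$$\mathbb P\Big[\sup_A\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}}>t\Big]\le4S(2n)e^{-nt^2/4}.$$
It has the following consequence.

**(VC)** If the classes $\mathcal A_n$ have bounded VC dimension and $nt_n/\log n\to\infty$, then almost surely, for large $n$, $\mu_n(A)\ge\mu(A)/2$ for all $A\in\mathcal A_n$ with $\mu(A)\ge t_n$.

### 7.1 Proof of Theorem 2.1

By Remez's inequality and the equivalence of norms on $\Pi$, we can fix $\eta\in(0,1/\mathcal P]$ and an integer $r$ with the following property. If $P\in\Pi$ and $\sup_Q|P|\ge1$ on a dyadic cube $Q$, then the dyadic subcubes lying $r$ levels below $Q$ that meet $\{|P|<\eta\}$ have total volume at most $|Q|/16$.

For $x\in Q$ define
$$D_Q(x)=\inf\big\{\mu\{z\in Q:|P(z)|\ge\eta\}:\ P\in\Pi,\ P(x)=1\big\}.$$
This is a polynomial variant of Tukey's halfspace depth. Let $Q_k(x)$ be the dyadic cube of side $2^{-k}$ containing $x$, and put $D_k(x)=D_{Q_k(x)}(x)$. Note that $D_k(x)$ is nonincreasing in $k$.

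**Lemma 7.1:** *For all $t>0$, $\mu\{x\in Q:D_Q(x)<t\}\le\mathcal P(\mathcal P+1)t$.*

*Proof.* Call this set $E$. For $x\in E$ choose $P_x$ with $P_x(x)=1$ and $\mu\{z\in Q:|P_x(z)|\ge\eta\}<t$. By upper semicontinuity, $P_x(x+\cdot)$ may be taken from a fixed countable set, so the choice is measurable.

The evaluations at any $x_0,\dots,x_{\mathcal P}\in E$ are linearly dependent on $\Pi$. Hence one of them, say at $x_i$, is a combination of the others with coefficients in $[-1,1]$. It follows that $|P_{x_i}(x_l)|\ge1/\mathcal P\ge\eta$ for some $l\ne i$. A union bound over $(i,l)$ gives $\mu(E)^{\mathcal P+1}\le\mathcal P(\mathcal P+1)\,t\,\mu(E)^{\mathcal P}$. ■

Let $Q_k^*(x)$ be the set of points within $2^{1-k}/\rho$ of $Q_k(x)$. At each level these sets have bounded overlap. Summing Lemma 7.1 over the cubes of level $k$ gives, for any finite measure $\mu'$ and any $T>0$,
$$\mu\{x:\mu'(Q_k^*(x))>TD_k(x)\}\le C\mu'(\mathbb R^d)/T. \tag{7.1}$$
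In particular, $\lambda_k(x)=\mu(Q_k^*(x))/D_k(x)$ satisfies
$$\mu\{\lambda_k>T\}\le C/T. \tag{7.2}$$

**Lemma 7.2:** *For $\mu$-almost every $x$, $\liminf_k2^{kd}D_k(x)>0$. If $\mu$ has a density, then also $\limsup_k\lambda_k(x)<\infty$.*

*Proof.* We work inside one unit dyadic cube and use sums of $H(Q)=(\mu(Q)|Q|)^{1/2}$, as in Bourgain (1987). By Cauchy–Schwarz, the sum $H_k$ of $H(Q)$ over level $k$ is nonincreasing and at most 1.

Call $Q$ *thin* if $D_Q(x)<\mu(Q)/16$ for some $x\in Q$, and let $P$ be a polynomial witnessing this. Among the subcubes $r$ levels below $Q$, those meeting $\{|P|<\eta\}$ have volume at most $|Q|/16$, and the others have mass at most $\mu(Q)/16$. So the sum of $H$ over all these subcubes is at most $H(Q)/2$. Therefore
$$\sum_{Q\text{ thin}}H(Q)\le2\sum_k(H_k-H_{k+r})\le2r .$$

By Lemma 7.1,
$$\mu\{x\in Q:D_Q(x)<|Q|\}\le\min\{\mu(Q),C|Q|\}\le CH(Q).$$
Summing over thin cubes and using the Borel–Cantelli lemma, we get for almost every $x$ and all large $k$
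$$D_k(x)\ge\min\{\mu(Q_k(x))/16,\ 2^{-kd}\}.$$
The maximal cubes with $\mu(Q)<t|Q|$ have total mass at most $t$. Hence $\inf_k2^{kd}\mu(Q_k(x))>0$ almost everywhere, which proves the first assertion.

If $\mu$ has a density, then $2^{kd}\mu(Q_k(x))$ and $2^{kd}\mu(Q_k^*(x))$ have finite positive limits $\mu$-almost everywhere. The masses of the thin cubes with $\mu(Q)\le T|Q|$ sum to at most $2r\sqrt T$. So almost every $x$ lies in only finitely many thin cubes, and the second assertion follows. ■

Let $k=k(n)$ be the least integer with $2^{-k}\le\rho h$. Then $Q_k(x)\subset B(x,\rho h)$ and $B(x,h)\subset Q_k^*(x)$.

**Lemma 7.3:** *Suppose Assumptions K and H–a) hold. For $\mu$-almost every $x$, almost surely, $\hat F(y\mid x)$ is uniquely determined for large $n$, and*
$$\Delta_n^2(x)\le\frac{C}{D_k(x)}\int K_x(z)\,\|F_z-F_x\|_\infty^2\,d\mu(z)+o(1). \tag{7.3}$$

*Proof.* By Lemma 7.2, $nD_k(x)/\log n\to\infty$. As in the small-ball method of Koltchinskii and Mendelson (2015), we apply (VC) to the sets $\{z\in Q_k(x):|P(z)|\ge\eta\}$. For large $n$ this gives
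$$\sum_iK_x(X_i)P^2(X_i)\ge cnD_k(x)P^2(x),\qquad P\in\Pi .$$
Hence there is $\Gamma\in\Pi$ such that the weights $W_i=K_x(X_i)\Gamma(X_i)$ satisfy $\sum W_iP(X_i)=P(x)$ on $\Pi$, and
$$\sum_iW_i^2\le\sum_iK_x(X_i)\Gamma^2(X_i)\le\frac{C}{nD_k(x)} .$$
By the normal equations, every minimizer gives $\hat F(y\mid x)=\sum W_i\mathbb I\{Y_i\le y\}$. Also $\sum W_i=1$.

Condition on the $X_i$ and put
$$U=\sup_y\Big|\sum_iW_i\big(\mathbb I\{Y_i\le y\}-F(y\mid X_i)\big)\Big| .$$
Symmetrization and Doob's inequality give $\mathbb EU\le4\|W\|_2$. The bounded differences inequality then gives $\mathbb P[U>(4+\sqrt{\log n})\|W\|_2]\le n^{-2}$. Thus $U\to0$ almost surely.

By Cauchy–Schwarz, the remaining term satisfies
$$\Big\|\sum_iW_i(F_{X_i}-F_x)\Big\|_\infty^2\le\frac{C}{nD_k(x)}\sum_iK_x(X_i)\|F_{X_i}-F_x\|_\infty^2 .$$
By Bernstein's inequality, the last sum is eventually at most twice its mean plus $C\log n$. ■

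*Proof of Theorem 2.1.* The continuous *cdfs* form a separable set for the uniform norm. So, by Besicovitch's differentiation theorem, the $\mu$-average of $\|F_z-F_x\|_\infty^2$ over $B(x,h)$ tends to 0 for almost every $x$. Then (7.3) gives
$$\Delta_n^2(x)\le o(1)\big(1+\lambda_{k(n)}(x)\big)\quad\text{almost surely.}$$
With Lemma 7.2, this proves the second assertion.

By Fubini's theorem and dominated convergence, the integral of $\min\{1,\Delta_n\}$ over $\{\lambda_{k(n)}\le T\}$ tends to 0 almost surely. By (7.2), the rest of the integral is at most $C/T$. Letting $T\to\infty$ proves the first assertion. ■

### 7.2 Proof of Theorem 3.1

Put $\omega_k=\omega(2^{1-k}/\rho)$. Condition (3.1) gives $\sum\omega_k^2<\infty$. By (7.2), $\sum_k\mu\{\omega_k^2\lambda_k>t\}<\infty$ for each $t>0$, so $\omega_k^2\lambda_k\to0$ almost everywhere. Finally, (7.3) gives $\Delta_n^2(x)\le C\omega_k^2\lambda_k(x)+o(1)$. ■

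### 7.3 Proof of Theorems 4.1 and 5.1 b)

We treat three cases together:

- (A) $d\ge3$ and $p\ge1$;
- (B) $d=2$ and $p\ge2$;
- (C) $d=2$ and $p=1$.

The design is built in generations $j\ge j_0$, with $j_0$ large. In this subsection, the *level* $k$ indexes sample sizes.

*Scales.* Fix an integer $N\ge14/\gamma$ and a large integer $R$. Put $n_k=R^k$ in cases (A) and (B), and $n_k=R^{R^k}$ in case (C). Let $h_k$ be the bandwidth at sample size $n_k$, and set $\ell_k=\rho h_k/8$ and $\sigma_k=n_k^{-2}$.

Generation $j$ uses the $N^j$ levels $I_j=\{k:N^j\le k<2N^j\}$. Let $n_j^-$ and $n_j^+$ be its smallest and largest sample sizes, so that $n_{j+1}^-\ge(n_j^+)^{N/2}$. Put
$$\delta_j=\min_{k\in I_j}\ell_k\sigma_k,\qquad\theta_j=(n_j^+)^{-3}.$$
For $k\in I_j$, let $L_k$ be the diagonal matrix whose second entry is $\delta_j/\sigma_k\le\ell_k$ and whose other entries are $\ell_k$.

*Amplitudes.* The interval $[\theta_{j+1},\theta_j]$ has measure $O(N^j)$ for $dt/t$ in cases (A) and (B), and for $dt/(t\log(e/t))$ in case (C). In each case the hypothesis therefore gives $\sum N^j\omega^2(\theta_j)=\infty$. Set
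$$b_j=\min\{\omega(\theta_j)/2,\ N^{-j/2}\},\qquad a_j=b_j-b_{j+1},\qquad s_j=N^ja_j^2\le1 .$$
Then $\sum N^jb_j^2=\infty$ and $N^{j/2}b_j=\sum_{i\ge j}N^{(j-i)/2}\sqrt{s_i}$. By Young's inequality, $\sum s_j=\infty$.

Let $S_j=1+\sum_{i\le j}s_i$, so that $\sum s_j/S_j=\infty$ by the Abel–Dini theorem. Define
$$q_j=\max\{s_j/S_j,\ j^{-2}\},\qquad\varepsilon_j=q_jN^{-j},\qquad J=\{j:q_j=s_j/S_j\}.$$
Then $q_j\to0$ and $\varepsilon_j\ge(n_j^-)^{-1/100}$. Moreover,
$$\sum_{j\in J}q_j=\infty,\qquad a_j^2/\varepsilon_j=S_j\to\infty\ \text{ along }J. \tag{7.4}$$

*Polynomials.* Fix distinct $t_i\in[1/2,1]$ and write $\varepsilon=\varepsilon_j$. Define two points $\xi_k^\pm$ and a polynomial $P^*$ of degree $p$ as follows.

| Case | $\xi_k^\pm$ | $P^*(\xi)$ |
|---|---|---|
| (A) | $(\frac14,0,\pm\sigma_k\varepsilon^{-1/2},0,\dots,0)$ | $(\xi_2+\xi_3)\prod_{i\le p-1}(1-\xi_1/t_i)$ |
| (B) | $(\frac14,\pm\sigma_k)$ | $\xi_2\big(1+(\xi_1-\xi_2)\varepsilon^{-1/2}\big)\prod_{i\le p-2}(1-\xi_1/t_i)$ |
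| (C) | $(\pm\sigma_k\varepsilon^{-1/2},0)$ | $\xi_1+\xi_2$ |

The zero set of $P^*$ consists of $p$ distinct hyperplanes. On each, choose finitely many points of $[1/2,1]\times[-2,2]^{d-1}$ that determine the polynomials of degree at most $p$ on that hyperplane. Let $Z$ be the set of all these points. In case (B), the points on the moving line are $(t,t+\sqrt\varepsilon)$ for fixed values of $t$ different from the $t_i$. All other points are fixed. Thus $Z$ has fixed cardinality and uniformly separated points.

Only multiples of $P^*$ vanish on $Z$. So every $P\in\Pi$ can be written
$$P=\beta P^*+P_1,\qquad\text{with all coefficients of }P_1\text{ at most }C\max_Z|P|\text{ in modulus}. \tag{7.5}$$
The constant is uniform in case (B) too, because restriction to $Z$ depends continuously on $\sqrt\varepsilon$ and has constant rank, including at $\varepsilon=0$.

*The design.* Start from one cell of mass 1 centred at the origin. A cell of generation $j-1$, with centre $z$ and mass $\pi$, has the following children:

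- for each $k\in I_j$, a pair of *light* cells centred at $z+L_k\xi_k^\pm$, each of mass $\pi\varepsilon_j/2$;
- for each $k\in I_j$ and $\xi\in Z$, a *rare* cell centred at $z+L_k\xi$, of mass $1/n_k$;
- a pair of *heavy* cells centred at $z\pm(0,\delta_j,0,\dots,0)$, which share the remaining mass equally.

By induction, $\pi\ge1/n_{j-1}^+\ge(n_j^-)^{-1/8}$, the rare children have total mass $o(\pi)$, and each heavy child has mass at least $\pi/4$. We identify a cell with the set of limits of the centres of its descendants. The masses then define a compactly supported law $\mu$.

Centres of level $k$ lie within $2\ell_k$ of $z$. Centres of lower level are at distance at least $\ell_{k-1}/4$ from $z$ in cases (A) and (B), and at least $\ell_{k-1}\sigma_{k-1}$ in case (C). For large $R$ this distance exceeds $2h_k$. Sibling centres are at least $c\delta_j\ge2\theta_j$ apart. All later displacements add up to $O((n_{j+1}^-)^{-\gamma})=O((n_j^+)^{-7})$. Consequently:

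**(G1)** Each cell of generation $j$ lies within $(n_j^+)^{-6}$ of its centre, and distinct cells of generation $j$ are at least $\theta_j$ apart.

**(G2)** Let $x$ lie in a light cell of level $k\in I_j$. Among cells of generation $j$, the window $B(x,h_k)$ meets only children of the same parent that are heavy or of level at least $k$. All of these lie in $B(x,\rho h_k)$.

*The response.* Let $\chi_j$ equal $\pm1$ on the two cells of each heavy pair of generation $j$, and 0 on the other cells. Put $f=\frac12+\sum_ja_j\chi_j$, which lies in $[1/4,3/4]$. If two points first separate at generation $j$, their distance is at least $\theta_j$, and their values of $f$ differ by at most $2b_j\le\omega(\theta_j)$. Take
$$F_x=f(x)G_0+(1-f(x))G_1,$$
where $G_0$ and $G_1$ are smooth *cdfs* of laws on $(-1,0)$ and $(0,1)$. Then Assumption $F_\omega$ holds and $F(0\mid x)=f(x)$.

**Lemma 7.4:** *Let $j\in J$ be large, let $x$ lie in a light cell of level $k\in I_j$, and let $n=n_k$. Then*
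$$\mathbb P\big[|\hat F(0\mid x)|\ge c\sqrt{S_j}-2\big]\ge c .$$

*Proof.* Let the parent cell have centre $z$ and mass $\pi$, and let $f_0$ be the mean of $f$ on it. The mean of $f$ on a child is $f_0+a_j\chi_j$. Put $M=n\pi\ge n^{7/8}$ and $e_i=\mathbb I\{Y_i\le0\}-f_0$. Then $\hat F(0\mid x)=f_0+\hat P(x)$, where $\hat P$ is now the projection of $e$ on $\Pi$ for
$$\langle g,g'\rangle=M^{-1}\sum_iK_x(X_i)g(X_i)g'(X_i).$$

Call *ordinary* the heavy children and the light children of level at least $k$. Let $E$ be the event on which:

1. each rare child of level $k$ contains exactly one observation, and those of higher level contain none;
2. on each ordinary child $A$, the number of observations and the sum of the $e_i$ are within $n^{3/4}\mu(A)$ of their means, which are $n\mu(A)$ and $n\mu(A)a_j\chi_j$.

The rare children in 1 have total mass at most $2|Z|/n$, so 1 has probability at least $e^{-2|Z|}+o(1)$. By Chebyshev's inequality, 2 fails with probability $O(N^jn^{1/2}/(M\varepsilon))=o(1)$. Hence $\mathbb P[E]\ge c$, and we argue on $E$.

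Use the coordinates $\xi=L_k^{-1}(\cdot-z)$, in which the children have radius at most $n^{-3}$. Put $\psi=P^*/\sigma_k$. Its coefficients are $O(n^2\varepsilon^{-1/2})$, so it oscillates by $O(n^{-1/2})$ on each ordinary child and each rare child of level $k$. Up to errors of that order, the table shows that:

- $\psi=0$ on the rare children of level $k$;
- $\psi=\pm1$ on the heavy pair;
- $\psi=\pm\psi_l$ on the light pair of level $l\ge k$, where $|\psi_l|\le1+2^{k-l}\varepsilon^{-1/2}$ and $\psi_k\ge2^{-p}\varepsilon^{-1/2}$.

With (G2), this gives $c\le\|\psi\|\le C$.

By (7.5), write $\hat P=\beta\psi+P_1$, and let $A_1$ be the largest modulus of a coefficient of $P_1$. Since $\|\hat P\|\le\|e\|\le C$, we have $|\hat P|\le C\sqrt M$ at the rare observations. Therefore
$$A_1\le C\big(\sqrt n+|\beta|n^{-1/2}+A_1n^{-3}\big).$$
Also $|\hat P|\le C$ at some observation in each heavy cell. Subtracting these two values gives $|\beta|\le C+CA_1n^{-2}$. Hence $\beta=O(1)$, $A_1=O(\sqrt n)$ and $\|P_1\|\le C$.

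The two cells of an ordinary pair are $O(n^{-2}\varepsilon^{-1/2})$ apart. So $P_1$ and $K_x$ both vary by $O(n^{-1})$ over the pair, whereas $\psi$ and $\chi_j$ change sign. Sum over the pairs, using 2 and Cauchy–Schwarz, and note that the rare observations contribute $O(M^{-1/2})$. This yields
$$\langle P_1,\psi\rangle=O(n^{-1/4}),\qquad\langle P_1,e\rangle=O(n^{-1/4}),\qquad\langle\psi,e\rangle\ge ca_j-O(n^{-1/4}).$$

Recall that $a_j\ge\sqrt\varepsilon\ge n^{-1/200}$. The normal equation $\langle\hat P-e,\psi\rangle=0$ now gives $\beta\ge ca_j$. The equation $\langle\hat P-e,P_1\rangle=0$ gives $\|P_1\|^2=O(n^{-1/4})$, and so $|P_1(x)|=O(\varepsilon^{-1/2}n^{-1/8})=o(1)$. Thus $|\hat P(x)|\ge ca_j\varepsilon^{-1/2}-o(1)$, and (7.4) concludes. ■

*Proof of Theorems 4.1 and 5.1 b).* Under $\mu$, the events "$x$ lies in a light cell of generation $j$" are independent, with probabilities $q_j$. By (7.4), almost every $x$ belongs to infinitely many of them with $j\in J$. For such $x$, Lemma 7.4 gives $\mathbb P[\limsup_n|\hat F(0\mid x)|=\infty]\ge c$. By the Hewitt–Savage law, this probability is 1. ■

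### 7.4 Proof of Theorem 5.1 a)

Fix $y$ and put $f=F(y\mid\cdot)$. We first bound fits computed from a measure instead of a sample. Let $\nu\le\mu$ be a measure and $V\subset\Pi$ a subspace containing the constants. For $0\le s\le K(0)/4$, let $T^V_{h,s}f(x)$ be the value at $x$ of the least squares fit to $f$ in $V$ under the measure $(K_x-s)_+\,d\nu$.

**Lemma 7.5:** *Suppose $K$ is Lipschitz and Assumption $F_\omega$ holds. For each $k_0$ there is a function $G$ with $\|G\|_{L^2(\nu)}\le C\omega(2^{-k_0})$ such that, $\nu$-almost everywhere, $|T^V_{h,s}f-f|\le G$ for all $s$ and all $h\le2^{-k_0-3}$. The constant does not depend on $\nu$.*

*Proof.* For a dyadic grid, let $E_k$ be the projection in $L^2(\nu)$ on functions that agree with an element of $V$ on each cube of level $k$. We need the matrix-weighted Doob inequality
$$\big\|\sup_k|E_kg|\big\|_{L^2(\nu)}\le C\|g\|_{L^2(\nu)} . \tag{7.6}$$
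As in Petermichl *et al.* (2019), it follows from the embedding theorem of Culiuc and Treil (2019). That theorem concerns a positive semidefinite matrix measure $W$ and matrices $A_Q\ge0$ with $\sum_{Q\subset Q_0}W(Q)A_QW(Q)\le W(Q_0)$ for all $Q_0$. It states that
$$\sum_Q\Big\|A_Q^{1/2}\int_QdW\,u\Big\|_2^2\le C\int u^t\,dW\,u ,$$
where $C$ depends only on the size of the matrices.

To get (7.6) for a finite range of levels, let $\varphi$ be a basis of $V$ starting with 1. Take $dW=\varphi\varphi^td\nu$, $u=(g,0,\dots,0)^t$ and $A_Q=W(Q)^+W(U_Q)W(Q)^+$. Here $U_Q\subset Q$ are disjoint sets on which the maximum is attained at $Q$. Monotone convergence removes the restriction on the levels.

Next we compare the smoother with $E_k$ through a square function, in the manner of Jones *et al.* (2008). Let $2^{-k-4}<h\le2^{-k-3}$. In one of the $3^d$ dyadic grids shifted by thirds, $B(x,h)\subset Q_k(x)$. In that grid put $g_l=E_lf-E_{l-1}f$. Writing $T=T^V_{h,s}$, we have
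$$Tf(x)=E_kf(x)+\sum_{i\ge1}Tg_{k+i}(x).$$

Put $w=(K_x-s)_+$ and fix $k_1$ with $2^{-k_1}\le\rho/16$, so that $w\ge K(0)/4$ on $Q_{k+k_1}(x)$. Then $Tg(x)=\int w\Gamma g\,d\nu$ for some $\Gamma\in V$ with $\int w\Gamma^2d\nu\le C\Lambda_k(x)$. Here $\Lambda_k(x)$ is the sum of the squares at $x$ of an orthonormal basis of $V$ in $L^2(Q_{k+k_1}(x),\nu)$. Its integral over a cube of level $k$ is at most $C$.

Let $\underline w$ be the infimum of $w$ on each cube of level $k+i-1$. Then $g_{k+i}$ is orthogonal to $\underline w\Gamma$, and $0\le w-\underline w\le\min\{w,C2^{-i}\}$. By Cauchy–Schwarz,
$$|Tg_{k+i}(x)|^2\le C2^{-i}G_{k,i}(x),\qquad G_{k,i}(x)=\Lambda_k(x)\int_{Q_k(x)}g_{k+i}^2\,d\nu .$$
Moreover,
$$\sum_{k\ge k_0}\int G_{k,i}\,d\nu\le C\|f-E_{k_0}f\|^2_{L^2(\nu)}\le C\omega^2(2^{-k_0}).$$
Take for $G$ the sum over the grids of
$$\sup_{k\ge k_0}|E_kf-f|+C\sum_{i\ge1}2^{-i/2}\Big(\sum_{k\ge k_0}G_{k,i}\Big)^{1/2},$$
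and apply (7.6) to $f-E_{k_0}f$. ■

Now let $d=2$ and $p=1$, and fix $\iota\in(0,1)$ with $(1+\iota)(2+\iota)<1/\gamma$. We discard the parts of the design that are too light to be sampled reliably. Put
$$A_j=\{z:D_l(z)\ge2^{-l(2+\iota)}\text{ for all }l\ge2^j\}.$$
By Lemma 7.1, the part of $A_j^c$ in any bounded set has mass $O(2^{-\iota2^j})$.

For $k=k(n)$, define $j$ by $2^j\le k<2^{j+1}$. Let $\nu$ be the restriction of $\mu$ to $A_j$, and let $m=\mu(B(x,h))$. By (7.1), Lemma 7.2 and the Borel–Cantelli lemma, almost every $x$ satisfies, for large $n$,
$$x\in A_j,\qquad c(x)h^2\le D_k(x)\le m\le k^2D_k(x),\qquad\mu(B(x,h)\setminus A_j)\le Ch^{\iota/4}D_k(x). \tag{7.7}$$

Fix such an $x$. Put $w=(K_x-h^\iota)_+$, $\zeta=h^{\iota/8}$ and $\xi_i(z)=(z_i-x_i)/h$, and define
$$\langle g,g'\rangle_n=\frac1m\int K_x\,gg'\,d\mu_n,\qquad\langle g,g'\rangle_\nu=\frac1m\int w\,gg'\,d\nu .$$
The symbol $e$ stands for the responses $\mathbb I\{Y_i\le y\}$ in the first product and for $f$ in the second.

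**Lemma 7.6:** *Almost surely, for large $n$, all $P\in\Pi$ and all $g\in\{1,\xi_1,\xi_2,e\}$,*
$$|P(x)|\le Ck\|P\|_\nu,\qquad\|P\|_\nu\le C\|P\|_n,\qquad|\langle P,g\rangle_n-\langle P,g\rangle_\nu|\le C\zeta\|P\|_n .$$

*Proof.* By (7.7), the set $\{z\in Q_k(x):|P(z)|\ge\eta|P(x)|\}$ has $\nu$-measure at least $D_k(x)/2\ge m/(2k^2)$. This gives the first bound.

For the second, suppose that $\nu\{wP^2>t\}>0$, and pick $z\in A_j$ in this set. Since $K_x(z)>h^\iota$, we have $K_x\ge K_x(z)/2$ on $Q_l(z)$ for some $l\ge k$ with $2^{-l}\ge ch^{1+\iota}$. So
$$\mu\{K_xP^2>\eta^2t/2\}\ge D_l(z)\ge ch^{(1+\iota)(2+\iota)},$$
which is of larger order than $\log n/n$. By (VC),
$$\mu_n\{K_xP^2>\eta^2t/2\}\ge\tfrac12\,\nu\{wP^2>t\}.$$
Integrating in $t$ gives the second bound.

For the third, take $\|P\|_n=1$ and clip $P$ at $\pm1/\zeta$. By the second bound, clipping changes each product by $O(\zeta)$. By (7.7), replacing $w\,d\nu$ by $K_x\,d\mu$ then costs $O(h^{\iota/4}/\zeta)=O(\zeta)$.

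The clipped polynomials, multiplied by $K_xg$, form a VC-subgraph class. Apply Bernstein's inequality to the number of observations in $B(x,h)$ and, given that number, the Vapnik–Chervonenkis inequality. The sampling error is then almost surely $O(\zeta^{-1}\sqrt{\log n/(nm)})$, uniformly in $P$. This is $O(\zeta)$ because $1/\gamma-2>3\iota$. ■

*Proof of Theorem 5.1 a).* By condensation, (5.1) gives
$$\sum_i\omega^2(2^{-cq^i})<\infty\qquad\text{for all }c>0,\ q>1. \tag{7.8}$$
Apply Lemma 7.5 to the restriction of $\mu$ to $A_j$, with $k_0=2^{j-1}$. By (7.8), the resulting majorants satisfy $\sum_j\int_{A_j}G_j^2\,d\mu<\infty$. Hence, for almost every $x$,
$$T^Vf(x):=T^V_{h,h^\iota}f(x)\to f(x), \tag{7.9}$$
for $V=\Pi$ and for $V=\operatorname{span}\{1,\xi_i\}$, $i=1,2$. These three spaces do not depend on $x$ or $h$. For each $n$ we distinguish two cases.

*Case 1: some $\xi_i$ is at $\|\cdot\|_\nu$-distance at least $\zeta^{1/4}$ from the constants.* Let $V=\operatorname{span}\{1,\xi_i\}$. The coefficients of any $v\in V$ are $O(\zeta^{-1/4}\|v\|_\nu)$. By Lemma 7.6,
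$$|\langle P,v\rangle_n-\langle P,v\rangle_\nu|\le C\zeta^{3/4}\|P\|_n\|v\|_\nu ,$$
and in particular $\|v\|_n\le2\|v\|_\nu$.

Choose $\psi\in\Pi\setminus V$ orthogonal to $V$ for $\langle\cdot,\cdot\rangle_\nu$, and write the sample fit as $\hat P=\hat v+\beta\psi$. We have $\|\hat P\|_n\le\|e\|_n\le2$. The normal equations against $V$ give $\langle\hat v-f,v\rangle_\nu=O(\zeta^{3/4})\|v\|_\nu$ for all $v\in V$. Therefore $\|\hat v\|_\nu\le C$ and
$$\hat v(x)=T^Vf(x)+O(k\zeta^{3/4}).$$

If $\|\psi\|_\nu=0$, then $\psi(x)=0$. Otherwise, the normal equation against $\psi$ gives
$$\beta\|\psi\|_n^2=\langle f,\psi\rangle_\nu+O(\zeta^{3/4})\|\psi\|_n .$$
The first two bounds of Lemma 7.6 then yield
$$|\beta\psi(x)|\le C\,\frac{|\langle f,\psi\rangle_\nu\,\psi(x)|}{\|\psi\|_\nu^2}+O(k\zeta^{3/4})=C\,|T^\Pi f(x)-T^Vf(x)|+o(1).$$
By (7.9), $\hat F(y\mid x)\to f(x)$ along the $n$ in this case.

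*Case 2: both $\xi_i$ are within $\zeta^{1/4}$ of the constants.* Since $\xi_i(x)=0$, the first bound of Lemma 7.6 gives $\|\xi_i\|_\nu\le Ck\zeta^{1/4}$. By Chebyshev's inequality and (7.7),
$$\int K_x\,d\mu\le\mu\big(B(x,h\zeta^{1/8})\big)+o(D_k(x)).$$

Let $\mathcal L=\{\lfloor(1+\iota/100)^i\rfloor:i\ge1\}$. For large $n$ there is $l\in\mathcal L$ with $k\le l\le(1+\iota/80)k$. For this $l$ we have $B(x,h\zeta^{1/8})\subset Q_l^*(x)$, $D_k(x)\ge D_l(x)$ and $h\le2^{-l/2}$. So (7.3) gives
$$\Delta_n^2(x)\le C\omega^2(2^{-l/2})\lambda_l(x)+o(1).$$
By (7.2), (7.8) and the Borel–Cantelli lemma, the right side tends to 0 along $\mathcal L$ for almost every $x$. ■

## References

Anthony, M., Shawe-Taylor, J. (1993): A result of Vapnik with applications. *Discrete Applied Mathematics*, **47**, 207–217.

Bickel, P.J., Li, B. (2007): Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, **54**, 177–186.

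Bourgain, J. (1987): On the Hausdorff dimension of harmonic measure in higher dimension. *Inventiones Mathematicae*, **87**, 477–483.

Collomb, G. (1980): Estimation non paramétrique de probabilités conditionnelles. *C. R. Acad. Sci. Paris*, **291**, Série A, 427–430.

Culiuc, A., Treil, S. (2019): The Carleson embedding theorem with matrix weights. *International Mathematics Research Notices*, **2019**, 3301–3312.

Devroye, L. (1981): On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, **9**, 1310–1319.

Dony, J., Einmahl, U., Mason, D.M. (2006): Uniform in bandwidth consistency of local polynomial regression function estimators. *Austrian Journal of Statistics*, **35**, 105–120.

Ducharme, G.R., Ferrigno, S. (2012): An omnibus test of goodness-of-fit for conditional distributions with applications to regression models. *Journal of Statistical Planning and Inference*, **142**, 2748–2761.

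Gaïffas, S. (2005): Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, **14**, 1–27.

Greblicki, W., Krzyżak, A., Pawlak, M. (1984): Distribution-free pointwise consistency of kernel regression estimate. *Annals of Statistics*, **12**, 1570–1575.

Jones, R.L., Seeger, A., Wright, J. (2008): Strong variational and jump inequalities in harmonic analysis. *Transactions of the American Mathematical Society*, **360**, 6711–6742.

Kohler, M. (2002): Universal consistency of local polynomial kernel regression estimates. *Annals of the Institute of Statistical Mathematics*, **54**, 879–899.

Koltchinskii, V., Mendelson, S. (2015): Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, **2015**, 12991–13008.

Petermichl, S., Pott, S., Reguera, M.C. (2019): A matrix weighted bilinear Carleson lemma and maximal function. *Analysis and Mathematical Physics*, **9**, 1163–1180.

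Stone, C.J. (1977): Consistent nonparametric regression. *Annals of Statistics*, **5**, 595–645.

Stute, W. (1986): On almost sure convergence of conditional empirical distribution functions. *Annals of Probability*, **14**, 891–901.
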